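\documentclass[a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{An Elementary Consistency Proof for Projective Resampling Imputation Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projective resampling imputation mean estimation (PRIME), due to Zhan, Li and Zhang, fills in missing covariates by kernel averages built from random projections and then applies least squares. We give a short, self-contained proof that it is consistent. A mean and variance calculation shows that one imputed value converges, and a counting argument shows that no record receives too much weight. The proof needs no Johnson--Lindenstrauss lemma, no uniform convergence, and no smoothness or boundedness of the covariate distribution. It covers Gaussian and compactly supported kernels, with a fixed or growing number of projections. The original theorem is false as printed, so we prove it with corrected hypotheses and give counterexamples that explain the corrections. Consistency of sparse PRIME follows from one further inequality.

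\textbf{Keywords}: missing covariates, projective resampling, kernel imputation, consistency, uniform integrability
\end{abstract}

\section{Introduction}
\label{section1}
Clinical records seldom contain every covariate of interest, and different patients lack different measurements. Discarding the incomplete records wastes information. A classical alternative is to replace each missing covariate by an estimate of its conditional mean and to run least squares on the completed data; see the review by Little \cite{Little}. For individual-specific missing patterns, Lin et al.\ \cite{Lin} developed an iterative kernel method of this kind. Risebrow and Berrett \cite{RB} recently obtained finite-sample bounds for a different estimator, based on linear imputation and reweighting.

Zhan et al.\ \cite{ZLZ} introduced PRIME, whose kernel is a geometric mean of one-dimensional kernels along random directions. Their main result, Theorem 1 of \cite{ZLZ}, asserts that the estimated coefficients are consistent. Their argument, the only one we know, is written for the Gaussian kernel. It replaces the projected kernel by an ordinary one using a Johnson--Lindenstrauss type theorem \cite{AV}, and then invokes a uniform convergence rate for kernel sums together with a lower bound on the density. From this it derives uniform convergence of an estimating function over a bounded parameter set, and it refers to \cite{Lin} for the remaining steps.

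That theorem cannot be proved word for word, because it is false as printed. For example, in a simple design with four observed covariates, PRIME is inconsistent for every bandwidth that the theorem allows. We prove the same conclusion, for the same estimator, under corrected hypotheses. Section \ref{section3} lists each change.

Our proof rests on the observation that least squares needs only the mean-square convergence of a single imputed value. Such convergence amounts to convergence in probability plus uniform integrability, and both can be checked directly. This has three advantages. First, the projected kernel is never compared with another kernel, since it is already an approximate identity after normalization. Second, no supremum over covariate values or parameters is taken, so the smoothness, density and parameter bounds disappear. Third, no result on kernel smoothing or random projection has to be quoted.

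The ingredients have classical sources. The first step is in the spirit of the $L^1$ analysis of Devroye and Wagner \cite{DWa}, who treated bounded responses. Exchanging the target point with a sample point, and dividing space into cones, are ideas of Stone \cite{Stone}. Covering a kernel's support by small cells goes back to Devroye and Wagner \cite{DWb} and Spiegelman and Sacks \cite{SS}; see also \cite[Chapters 4 and 5]{GKKW}. The kernel theorems in these works concern a kernel of fixed shape, whereas the PRIME kernel is random and changes with the number of projections. Our contribution is to combine these ideas into a direct proof, using a deterministic bound (Lemma \ref{load}) that is uniform in the directions and includes the Gaussian kernel.

Section \ref{section2} recalls the estimators and Section \ref{section3} states the theorems. Section \ref{section4} gives the counterexamples, and Section \ref{section5} concludes. The theorems are proved in the Appendix, which does not depend on Section \ref{section4}.

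\section{Projective resampling imputation mean estimation}
\label{section2}
\subsection{Model and estimator}
Let $({\bm X}_i,A_i,\varepsilon_i)$, $i=1,\dots,n$, be independent and identically distributed, with
\[
Y_i={\bm X}_i^{\top}{\bm\beta}_0+\varepsilon_i,\qquad E(\varepsilon_i\mid{\bm X}_i)=0,\qquad E\varepsilon_i^2<\infty .
\]
The dimension $p$ of ${\bm X}_i$ is fixed. We observe $Y_i$, the set $A_i\subset\{1,\dots,p\}$, and the subvector ${\bm X}_{i,A_i}$. A \emph{pattern} is a set $A$ with $P(A_1=A)>0$.

For each nonempty incomplete pattern $A$, draw directions ${\bm v}_{1,A},\dots,{\bm v}_{B,A}\in\mathbb R^{|A|}$ independently of the data. Their entries are independent draws from a fixed symmetric law with finite positive variance. The number $B$ and the bandwidth $h$ may depend on $n$. Given a kernel $K$, put
\[
W_A({\bm u})=\prod_{b=1}^B K({\bm v}_{b,A}^{\top}{\bm u}/h)^{1/B},\qquad
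\tau_A=\int W_A({\bm u})\,d{\bm u},\qquad
S_A=\frac1B\sum_{b=1}^B{\bm v}_{b,A}{\bm v}_{b,A}^{\top},
\]
and let $W_\emptyset=1$. For $j\notin A_i$, call unit $k$ a \emph{donor} if $A_k\supset A_i\cup\{j\}$. PRIME imputes
\begin{equation}\label{imp}
\hat X_{ij}=\frac{\sum_{k\text{ donor}}W_{A_i}({\bm X}_{k,A_i}-{\bm X}_{i,A_i})\,X_{kj}}{\sum_{k\text{ donor}}W_{A_i}({\bm X}_{k,A_i}-{\bm X}_{i,A_i})}.
\end{equation}
This is equation (4) of \cite{ZLZ}, with a common factor $1/h$ cancelled. We use the convention $0/0=0$ throughout. Let ${\bm Z}_i$ be ${\bm X}_i$ with its missing entries replaced by (\ref{imp}). The estimator is
\[
\hat{\bm\beta}=G_n^{-1}\,\frac1n\sum_{i=1}^n{\bm Z}_iY_i,\qquad G_n=\frac1n\sum_{i=1}^n{\bm Z}_i{\bm Z}_i^{\top},
\]
where a generalized inverse is used if $G_n$ is singular. The population counterparts of ${\bm Z}_i$ and $G_n$ are
\[
{\bm z}_i=E({\bm X}_i\mid A_i,{\bm X}_{i,A_i}),\qquad \Gamma=E({\bm z}_1{\bm z}_1^{\top}).
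\]

\subsection{Sparse PRIME}
For $\gamma>0$ and $\lambda_n\ge0$, the sparse estimator $\hat{\bm\beta}_s$ is any minimizer of
\begin{equation}\label{pen}
\frac1{2n}\sum_{i=1}^n(Y_i-{\bm Z}_i^{\top}{\bm\beta})^2+\frac{\lambda_n}{n}\sum_{j=1}^p|\beta_j|^{\gamma}.
\end{equation}

\section{Theoretical properties}
\label{section3}
In the following conditions, $A$ ranges over the nonempty incomplete patterns.
\begin{description}
\item[(C1)] $h\to0$, and $n\tau_A\to\infty$ in probability.
\item[(C2)] $A_1$ is independent of ${\bm X}_1$, and $\pi_0=P(A_1=\{1,\dots,p\})>0$.
\item[(C3)] $K$ is the standard Gaussian density, or a continuous even density that vanishes outside $[-1,1]$ and has $K(0)>0$.
\item[(C4)] Either $B\to\infty$, or $B$ is fixed and the directions span $\mathbb R^{|A|}$ almost surely.
\item[(C5)] ${\bm X}_{1,A}$ has a density, and $E({\bm X}_1{\bm X}_1^{\top})$ is finite and positive definite.
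\item[(C6)] $E({\bm z}_1\varepsilon_1)={\bm 0}$.
\end{description}

We record two consequences. By (C4) and the law of large numbers, the eigenvalues of $S_A$ and their reciprocals are $O_p(1)$. By (C3), we can fix $r,c>0$ with $K\ge c$ on $[-r,r]$. When the directions span, define a norm by
\[
\|{\bm u}\|_*=\begin{cases}h^{-1}({\bm u}^{\top}S_A{\bm u})^{1/2}&\text{if $K$ is Gaussian},\\[2pt] h^{-1}\max_b|{\bm v}_{b,A}^{\top}{\bm u}|&\text{if $K$ has compact support}.\end{cases}
\]
In the Gaussian case $W_A({\bm u})=K(\|{\bm u}\|_*)$. In the compact case $W_A({\bm u})=0$ unless $\|{\bm u}\|_*\le1$, and this inequality implies ${\bm u}^{\top}S_A{\bm u}\le h^2$. In both cases
\begin{equation}\label{low}
W_A\le\max K,\qquad W_A({\bm u})\ge c\quad\text{when }\|{\bm u}\|_*\le r .
\end{equation}

Our conditions compare as follows with Assumptions (A1)--(A6) of \cite{ZLZ}.

\emph{Bandwidth.} Condition (C1) replaces (A1), which requires $h=O(n^{-l})$ with $1/4<l<1/2$. The description of $W_A$ above gives $\tau_A=O_p(h^{|A|})$. It also gives $h^{|A|}/\tau_A=O_p(1)$ if $K$ is Gaussian, or $B$ is fixed, or the entries of the directions are bounded. In these cases (C1) says exactly that $h\to0$ and $nh^{|A|}\to\infty$. Scenario 1 below shows that the requirement $n\tau_A\to\infty$ cannot be weakened. A dimension-dependent bandwidth condition also appears in the later work of Zhan et al.\ on partially linear models \cite{ZLZ2}.

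\emph{Missingness.} The independence in (C2) is (A2). If $\pi_0=0$, a unit whose pattern is maximal under inclusion never has a donor. The same reasoning shows that $\pi_0>0$ follows from Assumption (A9) of \cite{ZLZ}, a lower bound that is used in the proof there but omitted from the theorem. That proof also uses the identity $E(Y_1\mid A_1,{\bm X}_{1,A_1})={\bm z}_1^{\top}{\bm\beta}_0$, which is stronger than (C6). Condition (C6) holds when data are missing completely at random. It also holds when $(A_1,\varepsilon_1)$ is independent of ${\bm X}_1$, as in the simulations of \cite{ZLZ}, because then $E({\bm z}_1\mid A_1,\varepsilon_1)=E{\bm X}_1$. It does not follow from (A2) (Scenario 3).

\emph{Kernel and directions.} Assumption (A3) asks for a symmetric density supported on $[0,1]$, which we read as $[-1,1]$. We also admit the Gaussian kernel, as the proof in \cite{ZLZ} does. The printed theorem says nothing about $K(0)$ or $B$, and Scenario 2 shows that it fails on both counts. For normal or uniform entries, any fixed $B\ge|A|$ satisfies (C4).

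\emph{Regularity.} Assumption (A5) gives a density for each pattern, and a density for the complete pattern implies positive definiteness. Finite second moments are implicit in \cite{ZLZ}, whose population estimating function is otherwise undefined. We drop the bounded derivative in (A3), the bounded parameter set (A4), the two derivatives in (A5), the fourth moments (A6), the density bound in (A9), and the requirement that all coefficients be nonzero.

\begin{theorem}\label{th1}
Under (C1)--(C6), $\hat{\bm\beta}\to{\bm\beta}_0$ in probability. More precisely, under (C1)--(C5) the matrix $\Gamma$ is positive definite, and
\[
G_n\to\Gamma,\qquad \hat{\bm\beta}\to{\bm\beta}_0+\Gamma^{-1}E({\bm z}_1\varepsilon_1)
\]
in probability, so that (C6) is necessary and sufficient for consistency.
\end{theorem}

\begin{theorem}\label{th2}
Under (C1)--(C6), if $\lambda_n=o(n)$, then $\hat{\bm\beta}_s\to{\bm\beta}_0$ in probability.
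\end{theorem}

Theorem 2 of \cite{ZLZ} asks for $\lambda_n=o(\sqrt n)$ and bounded covariates.

\section{Counterexamples to the printed statement}
\label{section4}
All the examples start from one design. Let $p=d+1$ and ${\bm\beta}_0=(1,\dots,1)^{\top}$. Let $X_{i1},\dots,X_{id},\eta_i,\varepsilon_i$ be independent and uniform on $[-1,1]$, and set $X_{ip}=X_{i1}+\eta_i$. An independent fair coin decides whether $X_{ip}$ is observed, and the covariates in $A=\{1,\dots,d\}$ are always observed. This design satisfies (C2), (C5) and (C6), as well as (A2), (A4) and (A5) of \cite{ZLZ}.

Put $\Delta=\hat X_{1p}-X_{11}$ and $R_n=E(\Delta^2\mid A_1=A)$. We claim that \emph{consistency forces $R_n\to0$}. The normal equations give
\[
\frac1n\sum_i{\bm Z}_i(Y_i-{\bm Z}_i^{\top}{\bm\beta}_0)=G_n(\hat{\bm\beta}-{\bm\beta}_0).
\]
Both $G_n$ and the left side are uniformly bounded, so consistency implies that the left side has mean tending to zero. The last coordinate of this mean, minus the first, equals
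\[
\tfrac12E(\eta_1\varepsilon_1)+\tfrac12E\{\Delta(\varepsilon_1+\eta_1-\Delta)\mid A_1=A\}=-\tfrac12R_n ,
\]
because $\Delta$ is independent of $(\varepsilon_1,\eta_1)$ given $A_1=A$. This proves the claim.

\subsection{Scenario 1: Too small a bandwidth}
Assume (C3) and (C4), and suppose that $n\tau_A$ does not tend to infinity in probability. Then there are $M,\delta>0$ such that, along a subsequence and with probability at least $\delta$, we have $n\tau_A\le M$ and all eigenvalues of $S_A$ lie in $[1/M,M]$. Condition on such directions and on $A_1=A$. Below, $C$ depends only on $M$, $K$ and $d$.

Suppose $K$ has compact support. By (\ref{low}), the unit ball of $\|\cdot\|_*$ has volume at most $\tau_A/(cr^d)\le C/n$. For large $n$, given ${\bm X}_1$, the denominator of $\hat X_{1p}$ therefore vanishes with probability at least $(1-C/n)^n$. On that event $\Delta=-X_{11}$, so $R_n\not\to0$.

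Suppose $K$ is Gaussian, and let $w_k$ be the normalized weight of donor $k$ in $\hat X_{1p}$. The $\eta_k$ are centered and independent of the patterns and of all the ${\bm X}_{i,A}$, so
\[
E\Delta^2\ge\tfrac13E\sum_kw_k^2\ge\tfrac13E\max_kw_k^2 .
\]
The bound $n\tau_A\le M$ gives $h\le Cn^{-1/d}$. The largest Gaussian weight is nonincreasing in $h$, so to bound it below we may take $h=Cn^{-1/d}$. The denominator in (\ref{imp}) then has bounded mean. With probability bounded away from zero, some donor is within Euclidean distance $h$ of ${\bm X}_{1,A}$, and its unnormalized weight is at least $K(0)e^{-M/2}$. By Markov's inequality, $E\max_kw_k^2$ is bounded away from zero. Again $R_n\not\to0$.

Together with Theorem \ref{th1}, this shows that in this design, under (C3), (C4) and $h\to0$, \emph{PRIME is consistent if and only if $n\tau_A\to\infty$ in probability}. When $d\ge4$, every bandwidth allowed by (A1) has $nh^d\to0$ and gives an inconsistent estimator.

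\subsection{Scenario 2: Too few directions, or a kernel vanishing at zero}
Suppose $B$ is fixed and the directions fail to span with positive probability. Let $V$ be the matrix whose rows are the directions. By symmetry among the coordinates, the first coordinate vector lies outside the row space of $V$ with positive probability. The imputed value depends on ${\bm X}_1$ only through $V{\bm X}_{1,A}$, and ${\bm X}_{1,A}$ has a density. Hence, for every $n$ and $h$,
\[
R_n\ge E\operatorname{Var}(X_{11}\mid V,V{\bm X}_{1,A})>0 .
\]

Next let $K$ be any kernel with $K(0)=0$, such as a continuous density supported literally on $[0,1]$. Let $B\to\infty$ and use the sparse directions allowed in \cite{ZLZ}, whose entries vanish with positive probability. With probability tending to one, some direction is zero and $W_A\equiv0$. Thus $R_n\to1/3$ for every choice of bandwidth.

\subsection{Scenario 3: Errors that depend on the pattern}
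Take $d=1$, $h=n^{-1/3}$, one normal direction, and any kernel in (C3). Let $s_i=1$ for a complete unit and $s_i=-1$ otherwise, and replace the error by $\varepsilon_i=s_i\operatorname{sign}(\eta_i)$. Each of $A_i$ and $\varepsilon_i$ is still independent of ${\bm X}_i$, so the hypotheses of \cite{ZLZ} hold, and so do (C1)--(C5). However, $E(z_{1p}\varepsilon_1)=\frac12E|\eta_1|=\frac14$. By Theorem \ref{th1}, $\hat{\bm\beta}$ converges to a limit other than ${\bm\beta}_0$.

\section{Conclusions}
\label{section5}
Consistency of PRIME follows from a mean and variance calculation, a bound on the total weight of one record, and the law of large numbers. The directions need not preserve distances approximately, as long as they span. On the other hand, the bandwidth must respect the full number of observed covariates, so the projections do not remove the curse of dimensionality asymptotically. We have not addressed rates of convergence or a growing number of covariates.

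\begin{thebibliography}{99}
\bibitem{Little} R.~J.~A. Little. Regression with missing X's: a review. \emph{Journal of the American Statistical Association}, 87:1227--1237, 1992.
\bibitem{Lin} H. Lin, W. Liu, and W. Lan. Regression analysis with individual-specific patterns of missing covariates. \emph{Journal of Business \& Economic Statistics}, 39(1):179--188, 2021.
\bibitem{RB} B.~M. Risebrow and T.~B. Berrett. Semi-supervised linear regression with missing covariates. arXiv:2602.13729, 2026.
\bibitem{ZLZ} Z. Zhan, X. Li, and J. Zhang. Projective resampling imputation mean estimation method for missing covariates problem. arXiv:2106.08540, 2021.
\bibitem{AV} R.~I. Arriaga and S. Vempala. An algorithmic theory of learning: robust concepts and random projection. \emph{Machine Learning}, 63:161--182, 2006.
\bibitem{DWa} L.~P. Devroye and T.~J. Wagner. On the $L_1$ convergence of kernel estimators of regression functions with applications in discrimination. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 51:15--25, 1980.
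\bibitem{Stone} C.~J. Stone. Consistent nonparametric regression. \emph{Annals of Statistics}, 5:595--620, 1977.
\bibitem{DWb} L.~P. Devroye and T.~J. Wagner. Distribution-free consistency results in nonparametric discrimination and regression function estimation. \emph{Annals of Statistics}, 8:231--239, 1980.
\bibitem{SS} C. Spiegelman and J. Sacks. Consistent window estimation in nonparametric regression. \emph{Annals of Statistics}, 8:240--246, 1980.
\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak, and H. Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem{ZLZ2} Z. Zhan, X. Li, and J. Zhang. Partial replacement imputation estimation method for complex missing covariates in additive partially linear models. arXiv:2205.14994, 2022.
\end{thebibliography}

\section*{Appendix}
The following lemma bounds the total weight that one point receives from all the others. It is needed only when the covariates are unbounded.

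\begin{lemma}\label{load}
Assume (C3), and fix directions that span $\mathbb R^d$, where $d=|A|$. For any points ${\bm u}_1,\dots,{\bm u}_m\in\mathbb R^d$ and $k\ne i$, put
\[
w_{ik}=\frac{W_A({\bm u}_i-{\bm u}_k)}{\sum_{l\ne i}W_A({\bm u}_i-{\bm u}_l)} .
\]
Then $\sum_{k\ne1}w_{k1}\le C$, where $C$ depends only on $K$ and $d$.
\end{lemma}

\begin{proof}
Translate so that ${\bm u}_1={\bm 0}$, and measure distances by $\|\cdot\|_*$. Call a set of diameter at most $r$ a \emph{cell}. If a cell $Q$ contains $N\ge2$ of the points ${\bm u}_2,\dots,{\bm u}_m$, each of them has denominator at least $(N-1)c$ by (\ref{low}). Hence
\begin{equation}\label{cell}
\sum_{k\ne1:\ {\bm u}_k\in Q}w_{k1}\le\frac2c\sup_QW_A .
\end{equation}
A point that is alone in its cell contributes at most $1$.

If $K$ has compact support, only points in the unit ball contribute. By comparing volumes, a maximal $r/2$-separated subset of this ball has at most $(1+4/r)^d$ elements. The ball therefore splits into at most that many cells, and the lemma follows.

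If $K$ is Gaussian, the norm comes from an inner product $\langle\cdot,\cdot\rangle_*$. In coordinates orthonormal for it, partition space into congruent cubes of diameter $r$. The bounds (\ref{cell}) have a finite sum, and boundedly many cubes meet the unit ball. It remains to treat the lone points outside that ball. Divide them among finitely many cones, in each of which $\langle{\bm x},{\bm y}\rangle_*\ge\frac34\|{\bm x}\|_*\|{\bm y}\|_*$; the number of cones depends only on $d$. In a given cone, one such point ${\bm y}$ of least norm contributes at most $1$. Any other such point ${\bm x}$ contributes at most
\[
\frac{W_A({\bm x})}{W_A({\bm x}-{\bm y})}=\exp\Big(\tfrac12\|{\bm y}\|_*^2-\langle{\bm x},{\bm y}\rangle_*\Big)\le e^{-\|{\bm x}\|_*/4},
\]
since $1\le\|{\bm y}\|_*\le\|{\bm x}\|_*$. There is at most one lone point per cube, so these bounds have a sum bounded in terms of $r$ and $d$.
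\end{proof}

\noindent{\bf Proof of Theorem \ref{th1}}
\begin{proof}
By (C1) and (C4), every subsequence has a further subsequence along which, almost surely, each $S_A$ is eventually invertible and
\begin{equation}\label{det}
h^2S_A^{-1}\to0,\qquad n\tau_A\to\infty .
\end{equation}
The directions are independent of the data. By conditioning on them and applying bounded convergence, we may therefore take them to be nonrandom and to satisfy (\ref{det}).

Fix a nonempty pattern $A$ and $j\notin A$. In Steps 1 and 2 we condition on $A_1=A$. Write ${\bm U}_k={\bm X}_{k,A}$, let $f$ be its density, and put $e({\bm x})=E(X_{1j}\mid{\bm U}_1={\bm x})$. By (C2), $z_{1j}=e({\bm U}_1)$.

\medskip
\emph{Step 1: $\hat X_{1j}\to z_{1j}$ in probability.}
Let $\kappa=W_A/\tau_A$. This probability density is either that of $N({\bm 0},h^2S_A^{-1})$ or is supported in $\{{\bm u}:{\bm u}^{\top}S_A{\bm u}\le h^2\}$. By (\ref{det}), its mass concentrates at the origin. Let $q\ge\pi_0$ be the probability that unit $2$ is a donor. For $s=0,1$, put
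\[
\hat g_s({\bm x})=\frac1{(n-1)q}\sum_{k\text{ donor}}X_{kj}^{\,s}\,\kappa({\bm x}-{\bm U}_k),\qquad g_0=f,\quad g_1=ef .
\]
Then $\hat X_{1j}=\hat g_1({\bm U}_1)/\hat g_0({\bm U}_1)$, and (C2) gives $E\hat g_s=\kappa*g_s$. Since $g_s\in L^1$ and translation is continuous in $L^1$,
\[
\int|E\hat g_s-g_s|\,d{\bm x}\le\int\kappa({\bm u})\,\|g_s(\cdot-{\bm u})-g_s\|_{L^1}\,d{\bm u}\to0 .
\]
By independence, (\ref{low}) and (\ref{det}),
\[
\int\operatorname{Var}(\hat g_s)\,d{\bm x}\le\frac{E X_{1j}^{2s}}{(n-1)q}\int\kappa^2\,d{\bm u}\le\frac{EX_{1j}^{2s}\,\max K}{(n-1)q\,\tau_A}\to0 .
\]
Thus $\hat g_s\to g_s$ in measure with respect to $P\otimes d{\bm x}$, and hence with respect to the absolutely continuous probability measure $P\otimes f\,d{\bm x}$. Since ${\bm U}_1$ is independent of $\hat g_s$, this says that $\hat g_s({\bm U}_1)\to g_s({\bm U}_1)$ in probability. As $f({\bm U}_1)>0$ almost surely, the ratio converges to $e({\bm U}_1)$.

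\medskip
\emph{Step 2: $\hat X_{1j}\to z_{1j}$ in mean square.}
Condition on all the patterns. By (C2), the ${\bm X}_k$ remain independent with their original law. Form the weights of Lemma \ref{load} from ${\bm U}_1$ and the donors' ${\bm U}_k$, so that $\hat X_{1j}=\sum_kw_{1k}X_{kj}$, the sum being over donors. Exchanging ${\bm X}_1$ and ${\bm X}_k$ preserves the joint law and turns $w_{1k}$ into $w_{k1}$. For $M>0$, the function $\phi(t)=(t^2-M)_+$ is convex and vanishes at $0$. Jensen's inequality and Lemma \ref{load} give
\[
E\phi(\hat X_{1j})\le\sum_kE\{w_{1k}\phi(X_{kj})\}=E\Big\{\phi(X_{1j})\sum_kw_{k1}\Big\}\le C\,E(X_{1j}^2-M)_+ .
\]
The right side depends on neither $n$ nor the patterns, and it tends to zero as $M\to\infty$. So the variables $\hat X_{1j}^2$ are uniformly integrable, and the convergence in Step 1 holds in mean square.

\medskip
\emph{Step 3: least squares.}
For the empty pattern, $\hat X_{1j}$ is the plain average over a binomial number of donors, so it too converges in mean square, to $EX_{1j}=z_{1j}$. Summing over the finitely many pairs $(A,j)$ and using the symmetry of the units, we obtain
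\[
E\,\frac1n\sum_{i=1}^n\|{\bm Z}_i-{\bm z}_i\|^2=E\|{\bm Z}_1-{\bm z}_1\|^2\to0 .
\]
The Cauchy--Schwarz inequality and the law of large numbers now yield, in probability,
\[
G_n\to\Gamma,\qquad\frac1n\sum_{i=1}^n{\bm Z}_iY_i\to E({\bm z}_1Y_1)=\Gamma{\bm\beta}_0+E({\bm z}_1\varepsilon_1).
\]
Here $E({\bm z}_1{\bm X}_1^{\top})=\Gamma$ because ${\bm z}_1$ is a conditional expectation of ${\bm X}_1$. Finally, ${\bm z}_1={\bm X}_1$ for a complete unit, so $\Gamma\succeq\pi_0E({\bm X}_1{\bm X}_1^{\top})\succ0$. Hence $\hat{\bm\beta}\to{\bm\beta}_0+\Gamma^{-1}E({\bm z}_1\varepsilon_1)$ in probability.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th2}}
\begin{proof}
Compare the values of (\ref{pen}) at $\hat{\bm\beta}_s$ and at $\hat{\bm\beta}$. The normal equations for $\hat{\bm\beta}$ give
\[
\tfrac12(\hat{\bm\beta}_s-\hat{\bm\beta})^{\top}G_n(\hat{\bm\beta}_s-\hat{\bm\beta})\le\frac{\lambda_n}{n}\sum_{j=1}^p|\hat\beta_j|^{\gamma}.
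\]
By Theorem \ref{th1}, the right side is $o_p(1)$, $G_n\to\Gamma\succ0$ and $\hat{\bm\beta}\to{\bm\beta}_0$. Therefore $\hat{\bm\beta}_s\to{\bm\beta}_0$ in probability.
\end{proof}

\end{document}
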